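# A BLOCK APPROXIMATION SCHEME FOR GLOBAL $l_{1-2}$-MINIMIZATION AND ITS ASYMPTOTIC OPTIMALITY UNDER SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of solving the $l_{1-2}$ sparse least squares problem globally, with no assumption on the $m\times n$ matrix. For the regularizer $\|x\|_1-\alpha\|x\|_2$ with fixed rational $0<\alpha\le1$, a block method that solves only $l_1$-minimization subproblems reaches $1+\varepsilon$ times the global minimum. Its running time is $n^e$ times a polynomial in $m$ and the bit length, where $e=\alpha^2/(16\varepsilon^2)+O(1/\varepsilon)$. Under the randomized strong exponential time hypothesis (SETH), no algorithm improves the leading term of $e$. For nonnegative variables, the same hypothesis gives the exact exponent: there are explicit thresholds $\rho_0>\rho_1>\cdots$ such that the optimal exponent is $q+1$ for every approximation ratio strictly between $\rho_q$ and $\rho_{q-1}$. The lower bound for nonnegative variables holds for a broad class of symmetric regularizers. For its separable members, no polynomial-time algorithm has a better constant ratio than the LASSO.

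**Key words.** sparse optimization, $l_{1-2}$-minimization, LASSO, global optimization, approximation scheme, fine-grained complexity

**AMS subject classifications.** 90C26, 90C60, 68Q17

## 1. Introduction.

We consider the global solution of

$$\min_{x\in\Omega}\Big\{f(x):=\frac12\|Ax-b\|^2+\lambda R(x)\Big\},\qquad R(x)=\|x\|_1-h(x). \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, $\lambda>0$, $h$ is convex, $\|\cdot\|$ is the Euclidean norm, and $\Omega$ is $\mathbb R^n$ or $\mathbb R^n_+$. The choice $h=0$ gives the LASSO. The choice $h=\alpha\|\cdot\|$, $0<\alpha\le1$, gives $l_{1-2}$-minimization, studied for nonnegative variables by Esser, Lou, and Xin [7] and for signed variables by Yin et al. [19]. Let $f^*=\inf_\Omega f$. For $\rho\ge1$, a point $x\in\Omega$ is a *$\rho$-solution* if $f(x)\le\rho f^*$.

The $l_{1-2}$ regularizer is often chosen for highly coherent matrices. The standard solver is the difference of convex functions algorithm (DCA), which repeatedly linearizes $h$ and solves an $l_1$-minimization problem [19]. Wang, Wei, Yu, and Xu [18] apply this step to small blocks of coordinates and solve each block by homotopy. Their analysis concerns approximate Karush–Kuhn–Tucker (KKT) points; see also [10] for recent consistency and convergence results. For a general matrix, the KKT conditions do not say how close a point is to the global minimum.

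Ouyang and Yates [17] proved that exact $l_{1-2}$-minimization is NP-hard, with or without nonnegativity. Chen, Ye, and Wang [5] proved strong inapproximability for separable concave regularizers. Conditional lower bounds are also known for the cardinality-constrained problem [9, 16]. These results leave open how well the nonseparable $l_{1-2}$ problem can be approximated. To our knowledge, no approximation scheme for it was known.

As in [18], we are interested in problems with very many columns. We fix $h$, take rational data, and let $L$ bound both $\log_2n$ and the bit length of each datum. The *optimal exponent* $e(\rho)$ is the infimum of all $e$ for which some randomized algorithm returns a $\rho$-solution, with probability at least $2/3$, in time $n^e\,\mathrm{poly}(m,L)$. The polynomial may depend on $\rho$ and $h$. Our upper bounds are unconditional. Our lower bounds use the following hypothesis [11], in the sparse form supplied by [12].

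**SETH.** *For every $\delta>0$ there are $d$ and $c$ such that no bounded-error randomized algorithm decides satisfiability of $d$-CNF formulas with $N$ variables and at most $cN$ clauses in time $O(2^{(1-\delta)N})$.*

Our method linearizes $h$ on blocks of $q$ coordinates and keeps the best resulting point. For $l_{1-2}$-minimization, it is a polynomial-time approximation scheme for every matrix. Under SETH, its exponent is optimal to leading order:

$$e(1+\varepsilon)=\frac{\alpha^2}{16\varepsilon^2}+O\Big(\frac1\varepsilon\Big). \tag{1.2}$$

For $\Omega=\mathbb R^n_+$ we obtain more. Let

$$\rho_0=\frac1{1-\alpha},\qquad \rho_q=\max_{k\in\mathbb N,\ k>q}\frac{k-\alpha\sqrt q}{k-\alpha\sqrt k}\quad(q\ge1), \tag{1.3}$$

with $\rho_0=\infty$ if $\alpha=1$. Under SETH, $e(\rho)=q+1$ whenever $\rho_q<\rho<\rho_{q-1}$. Thus the best achievable ratio improves only at integer exponents; see Table 1.1.

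**Table 1.1.** *Nonnegative $l_{1-2}$-minimization with $\alpha=1$, assuming SETH.*

| $q$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\rho_q$ (rounded) | 1.707 | 1.297 | 1.212 | 1.172 |
| $e(\rho)$ for $\rho_q<\rho<\rho_{q-1}$ | 2 | 3 | 4 | 5 |

Enumerating sparse linearizations is a familiar device [3], and the constant $1/4$ behind (1.2) also occurs in a norm inequality of Cai, Wang, and Xu [4]. The main work is the matching lower bound. It uses the polynomial test of Aaronson and Wigderson [1], which was brought into fine-grained inapproximability in [2, 13]. It also encodes across blocks to create a gap, an idea used by Lin [15]. We combine these into a linear system with $n^{o(1)}$ equations and $k$ main blocks, for any $k>q$. Either it has a nonnegative solution concentrated on one coordinate in each main block, or in every nonnegative solution the large entries carry at most about $q$ blocks' worth of mass. Under SETH, telling these cases apart takes time $n^{q+2-o(1)}$.

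Section 2 presents the method for general regularizers, and section 3 specializes it to $l_{1-2}$-minimization. Section 4 constructs the hard instances. Section 5 proves the optimality results.

## 2. Block enumeration.

We regard $h$ as a function on finitely supported real sequences. We call it *admissible* if the following hold for some rational $\alpha\in(0,1]$.

- (H1) $h$ is convex and invariant under permutations and sign changes.
- (H2) $0\le h(x)\le\alpha\|x\|_1$.
- (H3) For each $C$, $\sup\{h(x):\|x\|_1\le C,\ \|x\|_\infty\le\tau\}\to0$ as $\tau\to0$.
- (H4) At a vector with $n$ entries of at most $t$ bits, $h$ can be evaluated within $2^{-t}$ in time $n\,\mathrm{poly}(t,\log n)$.

The function $\alpha\|\cdot\|$ is admissible. The SCAD, minimax concave, capped $l_1$, and transformed $l_1$ regularizers also arise from admissible functions, when they have rational parameters and are scaled to have slope one at zero.

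By (H1), $h$ is nondecreasing in each $|x_j|$. By convexity and (H2), its subgradients have entries in $[-\alpha,\alpha]$. In particular, $h$ is 1-Lipschitz in the $l_1$ norm.

Let $x_{[q]}$ retain $q$ entries of $x$ of largest magnitude and set the others to zero. Define

$$R_q(x)=\|x\|_1-h(x_{[q]}),\qquad \rho_q(h)=\inf\{\rho\ge1:R_q(x)\le\rho R(x)\text{ for all }x\}, \tag{2.1}$$

where $\inf\emptyset=\infty$.

**Algorithm 1. Block enumeration.**

> **Inputs:** $A,b,\lambda$, block size $q\ge0$, integer $M\ge1$.
>
> **Output:** $\hat x$.
>
> Let $U$ consist of the vectors in $\alpha\{0,\pm\frac1M,\ldots,\pm1\}^n$ with at most $q$ nonzero entries.
>
> For every $u\in U$, compute a minimizer $x(u)$ over $\Omega$ of
> $$f_u(x)=\tfrac12\|Ax-b\|^2+\lambda(\|x\|_1-u^Tx).$$
> Return the point $x(u)$ with the smallest value of $f$.

### 2.1. Approximation analysis.

We first show that the subproblems are solvable and bound their cost.

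**LEMMA 2.1.** *For fixed $q$ and $M$, the minimizers $x(u)$ exist and can all be computed exactly in expected time $n^{q+1}\mathrm{poly}(m,L)$. Each has $O(m^2)$ nonzero entries of bit length $\mathrm{poly}(m,L)$.*

*Proof.* Consider

$$\min_{\theta\in\mathbb R^m}\frac12\|\theta-b\|^2\quad\text{s.t.}\quad-\lambda(1+u_j)\le A_j^T\theta\le\lambda(1-u_j),\quad j=1,\ldots,n, \tag{2.2}$$

where $A_j$ is the $j$th column of $A$. Omit the lower constraints if $\Omega=\mathbb R^n_+$. This problem is strictly convex, and $\theta=0$ is feasible. Let $x^+$ and $x^-$ be optimal multipliers of the upper and lower constraints. The KKT conditions give $\theta=b-A(x^+-x^-)$, and complementarity shows that $x^+-x^-$ minimizes $f_u$ over $\Omega$.

For every subset of the constraints, the optimum is determined by at most $m$ of them. Clarkson's reweighting algorithm [6], in the form given for LP-type problems in [8], therefore solves (2.2) in an expected $O(m\log 2n)$ rounds. Each round solves a subproblem with $O(m^2)$ constraints and checks all the others. Such a subproblem, including its multipliers, is solvable exactly in time $\mathrm{poly}(m,L)$ [14]. The multipliers of the last one give $x(u)$. Finally, $|U|\le(2Mn+1)^q$. ∎

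**THEOREM 2.2.** *Let $h$ be admissible. For every $x\in\Omega$,*

$$f(\hat x)\le\frac12\|Ax-b\|^2+\lambda\Big(R_q(x)+\frac{\|x\|_1}{M}\Big). \tag{2.3}$$

*If also $R\ge c_0\|\cdot\|_1$ for some $c_0>0$, then $e(\rho)\le q+1$ for every $\rho>\rho_q(h)$.*

*Proof.* Let $B$ index the entries retained in $x_{[q]}$. Let $g$ be a subgradient at $x_B$ of the restriction of $h$ to $\mathbb R^B$, and put $\kappa=g^Tx_B-h(x_B)$. Round $g$ toward zero and extend it by zeros to obtain $u\in U$. The subgradient inequality and sign invariance give, for every $y$,

$$u^Ty-\kappa\le\sum_{j\in B}|g_j||y_j|-\kappa\le h(y_B)\le h(y).$$

Hence $f\le f_u+\lambda\kappa$, and so $f(\hat x)\le f_u(x(u))+\lambda\kappa\le f_u(x)+\lambda\kappa$. Since $u^Tx-\kappa\ge h(x_B)-\|x\|_1/M$, we obtain (2.3).

If $R\ge c_0\|\cdot\|_1$, then $\hat x$ is a $(\rho_q(h)+1/(c_0M))$-solution. By (H4), the values $f(x(u))$ can then be computed to any fixed relative accuracy, which changes the ratio arbitrarily little. Take $M$ large, apply Lemma 2.1, and stop after three times the bound on the expected running time. ∎

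## 3. $l_{1-2}$-minimization.

In this section $h=\alpha\|\cdot\|$. We compute the thresholds (2.1) and then prove a bound that includes $\alpha=1$, where $R$ vanishes on the coordinate axes.

**LEMMA 3.1.** *The numbers $\rho_q(h)$ equal the numbers $\rho_q$ in (1.3). They decrease strictly, and*

$$\rho_q\le1+\frac{\alpha}{4\sqrt q-3\alpha}\qquad(q\ge1). \tag{3.1}$$

*Proof.* For $q=0$, use $R(x)\ge(1-\alpha)\|x\|_1$, with equality on the axes. Let $q\ge1$. The quotients in (1.3) exceed one and tend to one, so their maximum is attained. Vectors with $k$ equal nonzero entries show that $\rho_q(h)\ge\rho_q$. For the converse, we show that

$$J(x):=\rho_qR(x)-R_q(x)=(\rho_q-1)\|x\|_1+\alpha\|x_{[q]}\|-\rho_q\alpha\|x\|$$

is nonnegative. Assume $x_1\ge x_2\ge\cdots\ge0$. If $x_{q+1}=0$, then $J=(\rho_q-1)R\ge0$. Otherwise, scale so that $x_{q+1}=1$. For $j\le q$,

$$\frac{\partial J}{\partial x_j}\ge(\rho_q-1)\Big(1-\frac{\alpha x_j}{\|x\|}\Big)\ge0.$$

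We may therefore lower $x_1,\ldots,x_q$ to one. Then $J$ is concave in the other coordinates as they range over $[0,1]$. Its minimum is attained at a zero-one vector, where $J\ge0$ by (1.3).

Strict monotonicity follows by using the maximizing $k$ for $q+1$ in the formula for $q$. Finally, with $s=\sqrt k$,

$$s(s-\alpha)-(s-\sqrt q)(4\sqrt q-3\alpha)=(s-2\sqrt q+\alpha)^2+\alpha(\sqrt q-\alpha)\ge0,$$

which proves (3.1). ∎

**THEOREM 3.2.** *Let $q\ge1$ and $M\ge4$. For either choice of $\Omega$, Algorithm 1 returns a $(\rho_q+2/\sqrt M)$-solution. Consequently, $e(\rho)\le q+1$ for $\rho>\rho_q$, and for every $\varepsilon>0$,*

$$e(1+\varepsilon)\le\frac{\alpha^2}{16}\Big(\frac1\varepsilon+3\Big)^2+2. \tag{3.2}$$

*Proof.* Fix $x\in\Omega$ and put $t=\|x\|_1-\|x\|_\infty$. By (3.1), $t\le R_1(x)\le2R(x)$.

If $t\ge\|x\|_1/\sqrt M$, then $\|x\|_1/M\le2R(x)/\sqrt M$. Thus (2.3) gives $f(\hat x)\le(\rho_q+2/\sqrt M)f(x)$.

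Otherwise $\|x\|_1<2\|x\|_\infty$, and

$$\|x\|-\|x\|_\infty\le\frac{t^2}{2\|x\|_\infty}\le\frac t{\sqrt M}\le\frac{2R(x)}{\sqrt M}.$$

Choose $j$ with $|x_j|=\|x\|_\infty$, and let $u\in U$ have the single nonzero entry $u_j=\alpha\,\mathrm{sign}(x_j)$. Since $f\le f_u$, we get $f(\hat x)\le f_u(x)\le(1+2/\sqrt M)f(x)$.

For $x\ne0$, the identity $R(x)=(\|x\|_1^2-\alpha^2\|x\|^2)/(\|x\|_1+\alpha\|x\|)$ allows evaluation to any fixed relative accuracy. The bound on $e(\rho)$ now follows as in Theorem 2.2. For (3.2), take the least integer $q>\alpha^2(1/\varepsilon+3)^2/16$ and use (3.1). ∎

## 4. Construction of hard instances.

Fix integers $q\ge0$ and $k\ge q+1$. Let $\Phi$ be a $d$-CNF formula with $N$ variables and at most $cN$ clauses. Asymptotic notation refers to $N\to\infty$ with the other parameters fixed.

### 4.1. Encoding assignments.

Choose a prime $p\in[N,2N]$, let $\mathbb F$ be the field with $p$ elements, and put

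$$\beta=\lceil\log_2\log_2N\rceil,\quad D=\Big\lceil\frac{N}{(q+2)\beta}\Big\rceil,\quad Q=(q+1)k^q2^\beta,\quad G=\lceil\sqrt{cN}\rceil.$$

For large $N$ we have $p>\max(Q,G,k)$. Let $I=\{0,\ldots,Q-1\}\subset\mathbb F$. Since $\beta\to\infty$,

$$|I^D|=2^{N/(q+2)+o(N)}. \tag{4.1}$$

Add dummy variables and split the variables into $D$ groups of size $(q+2)\beta$. By repeating clauses and literals, arrange that there are exactly $G^2$ clauses, indexed by $(i,j)\in\{1,\ldots,G\}^2$, each with $d$ literals.

A *codeword* is the vector of values at $1,\ldots,k$ of a polynomial over $\mathbb F$ of degree at most $q$. Codewords form a linear space. Any $q+1$ entries can be prescribed, and they determine the rest.

Let $\Gamma$ consist of the vectors $(\gamma_0,\gamma_1,\ldots,\gamma_k)$ such that $\gamma_0\in I$ and $(\gamma_1,\ldots,\gamma_k)$ is a codeword with at least $q+1$ entries in $I$. Then $|\Gamma|\le2^kQ^{q+2}=(\log N)^{O(1)}$.

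Read an assignment to one group as $q+2$ integers $a,a_0,\ldots,a_q\in[0,2^\beta)$, and encode it by

$$\gamma_0=a,\qquad\gamma_v=\sum_{i=0}^qa_iv^i\quad(1\le v\le k).$$

This map is injective, with values in $\Gamma\cap I^{k+1}$. Extend its inverse to a decoding map on $\Gamma$ by sending every other element to the all-zero assignment.

Each decoded bit is represented on $\Gamma$ by a polynomial of degree less than $|\Gamma|$. Indeed, the indicator of one point of $\Gamma$ is a product of affine functions separating it from the other points. Hence clause $(i,j)$ has a polynomial $\chi_{ij}$ on $(\mathbb F^{k+1})^d$, of degree at most $d|\Gamma|$, with the following property. On $\Gamma^d$, it equals one if all $d$ literals are false and zero otherwise, where the $l$th literal is decoded from the $l$th argument.

A tuple $Y=(y_0,\ldots,y_k)$ of vectors in $\mathbb F^D$ is *readable* if $(y_{0,t},\ldots,y_{k,t})\in\Gamma$ for every $t$. A readable tuple decodes to an assignment of all the variables.

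### 4.2. A test with short messages.

Let $\ell_1,\ldots,\ell_G$ be the Lagrange polynomials for the nodes $1,\ldots,G$ in $\mathbb F$. Let $t(i,j,l)$ be the group containing the $l$th variable of clause $(i,j)$. For $y\in\mathbb F^D$, define the $G\times d$ array

$$\sigma(y,X)[i,l]=\sum_{j=1}^G\ell_j(X)\,y_{t(i,j,l)}.$$

It is linear in $y$. For arrays $s_0,\ldots,s_k$, write $s[i,l]=(s_0[i,l],\ldots,s_k[i,l])$ and define

$$\Psi(X;s_0,\ldots,s_k)=\sum_{i,j=1}^G\ell_j(X)\,\chi_{ij}(s[i,1],\ldots,s[i,d]).$$

The polynomial

$$S_Y(X)=\Psi\big(X;\sigma(y_0,X),\ldots,\sigma(y_k,X)\big)$$

has degree at most $\Delta:=G(1+d|\Gamma|)=\sqrt N(\log N)^{O(1)}$. If $Y$ is readable, then $S_Y(j)$ counts the indices $i$ for which the decoded assignment violates clause $(i,j)$. Since $G<p$, for readable $Y$ we have

$$S_Y(1)=\cdots=S_Y(G)=0\quad\Longleftrightarrow\quad Y\text{ decodes to a satisfying assignment}. \tag{4.2}$$

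We now define $k+1$ sets of inputs and, for each $\xi\in\mathbb F$, their messages.

- For $1\le v\le k$, the input set is $\mathcal Y_v=I^D$. The message of $y$ is $\sigma(y,\xi)$.
- The set $\mathcal Y_0$ consists of pairs $(y,P)$, where $y\in I^D$ and $P$ is a polynomial of degree at most $\Delta$ vanishing at $1,\ldots,G$. The message of $(y,P)$ is $(\sigma(y,\xi),P(\xi))$.

A list $T=((s_0,a),s_1,\ldots,s_k)$, with $s_v\in\mathbb F^{G\times d}$ and $a\in\mathbb F$, is *accepted at $\xi$* if every $(s_1[i,l],\ldots,s_k[i,l])$ is a codeword and $\Psi(\xi;s_0,\ldots,s_k)=a$. Write $T_0,\ldots,T_k$ for its components, and let $\mathcal T_\xi$ be the set of accepted lists.

For a vector $z$ indexed by $\mathcal Y_v$, let $E_{v,\xi}z$ be the vector obtained by summing the entries that have the same message. For a vector $\pi$ indexed by $\mathcal T_\xi$, let $E_v\pi$ be obtained by summing the entries that have the same component $T_v$.

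**LEMMA 4.1.**

(i) *If $\Phi$ is satisfiable, there are inputs, one from each $\mathcal Y_v$, whose messages are accepted at every $\xi$.*

(ii) *Suppose $\Phi$ is unsatisfiable, and fix $\tau>0$. For probability vectors $z_v$ on $\mathcal Y_v$ and $\pi_\xi$ on $\mathcal T_\xi$, put*

$$\mu_v=\sum_{y:\,z_v(y)\ge\tau}z_v(y),\qquad\delta_v=\frac1{2p}\sum_{\xi\in\mathbb F}\|E_{v,\xi}z_v-E_v\pi_\xi\|_1.$$

*Then, uniformly in these vectors,*

$$\sum_{v=1}^k\mu_v\le q+\sum_{v=1}^k\delta_v+k\delta_0+o(1). \tag{4.3}$$

*Proof.* For (i), encode a satisfying assignment as $Y$ and take $P=S_Y$. This is allowed by (4.2). The codeword conditions follow from the linearity of $\sigma$.

For (ii), let $H_v=\{y:z_v(y)\ge\tau\}$ for $v\ge1$. Let $\mathcal C$ consist of the tuples $(c_1,\ldots,c_k)\in(\mathbb F^D)^k$ such that every $(c_{1,t},\ldots,c_{k,t})$ is a codeword and $c_v\in H_v$ for at least $q+1$ indices $v$. Any $q+1$ components determine such a tuple, so $|\mathcal C|\le(k/\tau)^{q+1}$.

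Let $W_\xi$ be the set of $T_0$ for which $(T_0,\sigma(c_1,\xi),\ldots,\sigma(c_k,\xi))$ is accepted at $\xi$ for some tuple in $\mathcal C$.

Fix $(y,P)\in\mathcal Y_0$ and a tuple in $\mathcal C$. Then $Y=(y,c_1,\ldots,c_k)$ is readable. Since $\Phi$ is unsatisfiable, (4.2) gives $S_Y\ne P$, so these polynomials agree at no more than $\Delta$ points. It follows that the message of any fixed element of $\mathcal Y_0$ lies in $W_\xi$ for at most a fraction $|\mathcal C|\Delta/p=o(1)$ of the values $\xi$.

We claim that every $T\in\mathcal T_\xi$ satisfies

$$\sum_{v=1}^k\mathbf 1\{T_v\in\sigma(H_v,\xi)\}\le q+k\,\mathbf 1\{T_0\in W_\xi\}. \tag{4.4}$$

Suppose the left side exceeds $q$. Choose $q+1$ corresponding elements of the sets $H_v$ and extend them to a tuple in $\mathcal C$. For each $(i,l)$, both $(T_v[i,l])_{v=1}^k$ and $(\sigma(c_v,\xi)[i,l])_{v=1}^k$ are codewords. They agree in $q+1$ places and hence everywhere. Thus $T_0\in W_\xi$, which proves (4.4).

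Average (4.4) over $T\sim\pi_\xi$ and uniform $\xi$. Note that $\delta_v$ is the average total variation distance between the law of $T_v$ and the message law under $z_v$. The average of the left side is therefore at least $\sum_{v\ge1}(\mu_v-\delta_v)$, and that of the right side is at most $q+k\delta_0+o(1)$. ∎

### 4.3. The least squares problem.

Introduce *main blocks* $z_v\in\mathbb R^{\mathcal Y_v}$ for $1\le v\le k$. Introduce also $2p$ *auxiliary blocks*, $z_0^j\in\mathbb R^{\mathcal Y_0}$ and $\pi_\xi\in\mathbb R^{\mathcal T_\xi}$, for $j,\xi\in\mathbb F$. Consider the linear system

$$\begin{gathered}\text{the entries of each block sum to }1,\\ E_{v,\xi}z_v=E_v\pi_\xi,\qquad E_{0,\xi}z_0^j=E_0\pi_\xi\qquad(1\le v\le k,\ \ j,\xi\in\mathbb F).\end{gathered} \tag{4.5}$$

Fix positive rational weights $w=(w_1,\ldots,w_k)$ and $\omega$. Let $x$ be the concatenation of the blocks $w_vz_v$, $(\omega/p)z_0^j$, and $(\omega/p)\pi_\xi$. Write the residual of (4.5) as $Ax-b$, and set $\lambda=1/(mN)$.

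The numbers of polynomials $P$ and of lists $T$ are $p^{O(\Delta)}=2^{o(N)}$. With (4.1), this gives

$$n=2^{N/(q+2)+o(N)},\qquad m=2^{o(N)},\qquad L=O(N). \tag{4.6}$$

Direct enumeration constructs the instance in time $n^{1+o(1)}$.

For a block $\zeta$ with positive sum, let $\tilde\zeta$ be its positive part, rescaled to be a probability vector. Form $\tilde x$ from the rescaled blocks with the same weights. Let $\mu_v$ be the sum of the entries of $\tilde z_v$ that are at least $\tau$.

The *negative mass* of a vector is the $l_1$ norm of its negative part. For $v\ge1$, let $\nu_v$ be the negative mass of $z_v$. Let $\nu_0$ and $\nu_\pi$ be the average negative masses of the blocks $z_0^j$ and $\pi_\xi$, respectively. The negative mass of $x$ is then

$$\nu=\sum_{v=1}^kw_v\nu_v+\omega(\nu_0+\nu_\pi).$$

**LEMMA 4.2.** *Let $h$ be admissible, and fix $C,\tau>0$.*

(i) *If $\Phi$ is satisfiable, then $f^*\le\lambda(R(w)+2\omega)$ for either choice of $\Omega$.*

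(ii) *Uniformly over $x\in\mathbb R^n$ with $f(x)\le C\lambda$,*

$$\begin{gathered}\|x\|_1\ge\|w\|_1+2\omega+2\nu-o(1),\\ \|x-\tilde x\|_1\le2\nu+o(1),\qquad\|x-\tilde x\|\le\sqrt2\,\nu+o(1).\end{gathered} \tag{4.7}$$

(iii) *If $\Phi$ is unsatisfiable, these points also satisfy*

$$\sum_{v=1}^k\mu_v\le q+\sum_{v=1}^k\nu_v+k\nu_0+2k\nu_\pi+o(1). \tag{4.8}$$

*Proof.* For (i), take the indicator vectors of the inputs and accepted lists in Lemma 4.1(i). They give $x\ge0$ with $Ax=b$, $\|x\|_1=\|w\|_1+2\omega$, and $h(x)\ge h(w)$.

For (ii), put $r=\|Ax-b\|_1$. Since $R\ge0$, we have $r\le\sqrt{2C\lambda m}=o(1)$. Each block $\zeta$ has sum within $r$ of one, so $\tilde\zeta$ is defined. If $\zeta$ has negative mass $a$, its positive part is within $a+r$ of $\tilde\zeta$ in the $l_1$ norm. The positive and negative parts have disjoint supports. Hence

$$\|\zeta\|_1\ge1+2a-r,\qquad\|\zeta-\tilde\zeta\|_1\le2a+r,\qquad\|\zeta-\tilde\zeta\|\le\sqrt2\,a+r.$$

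Summing with the block weights proves (4.7).

For (iii), apply Lemma 4.1(ii) to the rescaled blocks, once for each copy $\tilde z_0^j$, and average over $j$. The maps $E_{v,\xi}$ and $E_v$ do not increase $l_1$ norms. The averaged discrepancies therefore satisfy $\delta_v\le\nu_v+\nu_\pi+3r/2$ for $0\le v\le k$. Substituting in (4.3) gives (4.8). ∎

**LEMMA 4.3.** *Let $h$ be admissible, and let $\Omega=\mathbb R^n_+$ or $h=\alpha\|\cdot\|$. Suppose there is a constant $C>\rho(R(w)+2\omega)$ such that, for all $d,c$ and all sufficiently large $N$, unsatisfiable formulas give $f^*\ge C\lambda$. Then SETH implies $e(\rho)\ge q+2$.*

*Proof.* By Lemma 4.2(i), we can decide satisfiability by computing a $\rho$-solution $x$ and evaluating $f(x)/\lambda$ to constant accuracy.

This evaluation is cheap, because the points with $f(x)\le C\lambda$ have bounded $l_1$ norm. For $x\ge0$, that follows directly from (4.7). For $h=\alpha\|\cdot\|$, it follows because (4.7) gives $R(x)\ge(2-\sqrt2)\nu-o(1)$. We may thus reject larger points, round the others to $O(N)$ bits, and evaluate in time $n^{1+o(1)}$.

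Suppose a $\rho$-solution can be found in time $n^{q+2-\delta}\mathrm{poly}(m,L)$, where $0<\delta\le1$. By (4.6), satisfiability is then decided in time $2^{(1-\delta/(q+2))N+o(N)}$ for all $d$ and $c$. This contradicts SETH. ∎

## 5. Optimality.

### 5.1. Nonnegative variables.

The lower bound holds for every admissible regularizer, with the thresholds (2.1).

**THEOREM 5.1.** *Assume SETH. Let $h$ be admissible, $\Omega=\mathbb R^n_+$, and $q\ge0$. If $1\le\rho<\rho_q(h)$, then $e(\rho)\ge q+2$.*

*Proof.* By (2.1), symmetry, and continuity, there is a vector $w\in\mathbb Q^k$ with positive entries and $R_q(w)>\rho R(w)$. Necessarily $k>q$. Choose a rational $\omega>0$ so small that

$$C:=R_q(w)-3\omega>\rho(R(w)+2\omega).$$

Choose $\kappa\in(0,1)$ with $\kappa\|w\|_1\le\omega$. By (H3), choose $\tau>0$ such that $h(y'/\kappa)\le\omega$ whenever $\|y'\|_1\le\|w\|_1$ and $\|y'\|_\infty\le\tau\|w\|_\infty$.

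Let $\Phi$ be unsatisfiable, and suppose that $x\ge0$ has $f(x)\le C\lambda$. All negative masses vanish, so Lemma 4.2 gives

$$\|x-\tilde x\|_1=o(1),\qquad\sum_{v=1}^k\mu_v\le q+o(1).$$

Write the main blocks of $\tilde x$ as $y+y'$, where $y$ contains the entries at which $\tilde z_v$ is at least $\tau$. Deleting entries cannot increase $R$, because $h$ is 1-Lipschitz in the $l_1$ norm. Therefore

$$R(x)\ge\|w\|_1-h(y+y')-o(1). \tag{5.1}$$

Convexity and the Lipschitz bound give

$$h(y+y')\le(1-\kappa)h\Big(\frac y{1-\kappa}\Big)+\kappa h\Big(\frac{y'}\kappa\Big)\le h(y)+2\omega. \tag{5.2}$$

The vector $y$ is a convex combination of vectors that put the mass $w_v\mu_v$ of each block on a single coordinate. Hence $h(y)\le h(w_1\mu_1,\ldots,w_k\mu_k)$.

The vector $(\mu_1,\ldots,\mu_k)$ is within $o(1)$ of the polytope $\{t\in[0,1]^k:\sum_vt_v\le q\}$. The vertices of this polytope are zero-one vectors with at most $q$ ones. By convexity, symmetry, and monotonicity,

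$$h(y)\le h(w_{[q]})+o(1). \tag{5.3}$$

Combining (5.1)–(5.3) gives $R(x)\ge R_q(w)-2\omega-o(1)>C$ for large $N$. This contradicts $f(x)\le C\lambda$, so Lemma 4.3 applies. ∎

**COROLLARY 5.2.** *Assume SETH, and let $\Omega=\mathbb R^n_+$. Let $h$ be admissible, with either $h=\alpha\|\cdot\|$ or $R\ge c_0\|\cdot\|_1$ for some $c_0>0$. Then, for $q\ge1$,*

$$e(\rho)=q+1\qquad\text{whenever }\rho_q(h)<\rho<\rho_{q-1}(h).$$

*A randomized polynomial-time approximation scheme exists if and only if $\rho_q(h)\to1$.*

*Proof.* Theorems 2.2 and 3.2 give the upper bound. Theorem 5.1, applied with $q-1$, gives the lower bound. The sequence $\rho_q(h)$ is nonincreasing. If its limit is one, the upper bounds give a scheme. Otherwise Theorem 5.1 gives $e(\rho)=\infty$ for every $\rho$ below the limit. ∎

Separable regularizers behave quite differently from $l_{1-2}$.

**COROLLARY 5.3.** *Let $\Omega=\mathbb R^n_+$ and $R(x)=\sum_j\varphi(|x_j|)$. Suppose $\varphi$ is continuous, concave, and nondecreasing, with $\varphi(0)=0$ and $\varphi'(0+)=1$, and that (H4) holds. Put $\bar\rho=\sup_{t>0}t/\varphi(t)$. If $\bar\rho<\infty$, the nonnegative LASSO solution is a $\bar\rho$-solution. Under SETH, no polynomial-time algorithm achieves any constant ratio below $\bar\rho$, whether $\bar\rho$ is finite or infinite.*

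*Proof.* The first assertion follows from $R\le\|\cdot\|_1\le\bar\rho R$. The function $t-\varphi(t)$ is convex and nondecreasing, lies in $[0,t]$, and is $o(t)$ at zero. Thus $h$ is admissible. On a vector with $k$ entries equal to $t$, the ratio $R_q/R$ tends to $t/\varphi(t)$ as $k\to\infty$. Hence $\rho_q(h)=\bar\rho$ for all $q$, and Theorem 5.1 applies. ∎

### 5.2. Signed variables.

When $\Omega=\mathbb R^n$, only the regularizer discourages negative entries. We give the auxiliary blocks total weight of order $\alpha\sqrt q$. This makes negative entries unprofitable, while staying small compared with the weight $4q$ of the main blocks.

**THEOREM 5.4.** *Assume SETH. Let $\Omega=\mathbb R^n$ and $h=\alpha\|\cdot\|$, with rational $0<\alpha\le1$. For $q\ge1$,*

$$e(\rho)\ge q+2\qquad\text{whenever }1\le\rho<1+\frac\alpha{4\sqrt q+14\alpha}. \tag{5.4}$$

*Consequently, for $0<\varepsilon<\alpha/(4+14\alpha)$,*

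$$\frac{\alpha^2}{16}\Big(\frac1\varepsilon-14\Big)^2+1\ \le\ e(1+\varepsilon)\ \le\ \frac{\alpha^2}{16}\Big(\frac1\varepsilon+3\Big)^2+2. \tag{5.5}$$

*Proof.* Take $k=4q$, $w=(1,\ldots,1)$, and a rational $\omega\in[7\alpha\sqrt q,8\alpha\sqrt q]$. Put $V=4q+2\omega-\alpha\sqrt q$. Then $R(w)+2\omega=V-\alpha\sqrt q$, and

$$\frac V{R(w)+2\omega}\ge1+\frac\alpha{4\sqrt q+14\alpha}>\rho.$$

Choose $C$ with $\rho(R(w)+2\omega)<C<V$, and choose $\tau>0$ with $2\sqrt q\,\tau<V-C$.

Let $\Phi$ be unsatisfiable, and suppose that $f(x)\le C\lambda$. Each main block satisfies $\|\tilde z_v\|^2\le\mu_v+\tau$. The auxiliary blocks contribute at most $2\omega^2/p=o(1)$ to $\|\tilde x\|^2$. By (4.8) and the inequality $\sqrt{q+t}\le\sqrt q+t/(2\sqrt q)$,

$$\begin{aligned}\alpha\|\tilde x\|&\le\alpha\sqrt q+\frac\alpha{2\sqrt q}\Big(\sum_{v=1}^k\nu_v+4q\nu_0+8q\nu_\pi+4q\tau\Big)+o(1)\\&\le\alpha\sqrt q+\frac47\nu+2\sqrt q\,\tau+o(1).\end{aligned}$$

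The last step uses $\omega\ge7\alpha\sqrt q$. Together with (4.7), this yields

$$R(x)\ge V+\Big(2-\sqrt2-\frac47\Big)\nu-2\sqrt q\,\tau-o(1).$$

The coefficient of $\nu$ is positive. Thus $R(x)>C$ for large $N$, a contradiction. Lemma 4.3 proves (5.4).

For the lower bound in (5.5), use the largest integer $q<\alpha^2(1/\varepsilon-14)^2/16$. The restriction on $\varepsilon$ ensures that $q\ge1$. The upper bound is (3.2). ∎

The same proof applies to $\Omega=\mathbb R^n_+$, so (1.2) holds for both choices of $\Omega$.

## 6. Conclusion.

For every matrix, $l_{1-2}$-minimization can be solved globally to any fixed relative accuracy through polynomially many $l_1$-minimization subproblems. Under SETH, block enumeration has the optimal exponent to leading order. For nonnegative variables, it has exactly the optimal exponent between consecutive thresholds (1.3).

These are worst-case results, and the enumeration is expensive unless $q$ is small. The exponents at the thresholds themselves and the $O(1/\varepsilon)$ term for signed variables remain undetermined.
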